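# ORDER-OPTIMAL COST-DELAY TRADEOFFS FOR STRONGLY CONVEX NETWORK OPTIMIZATION UNDER PARTIAL-SUM MOMENT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how closely a queueing network can approach its minimum long-term cost with average backlog of order $B$. Costs are strongly convex, actions and arrivals are bounded, and the dual function has quadratic growth. For i.i.d. states, online SAGA attains the cost-delay tradeoff $[\mu,\log^2(\mu)/\sqrt\mu]$. We replace independence by the requirement that centered sums of $n$ consecutive dual gradients have $L^p$ norm $O(n^H)$, which allows long-range dependence. When $\alpha:=p(1-H)>1$, one online scheme, knowing neither the statistics nor $(p,H)$, has excess cost $O(B^{-2(1-H)/H})$ if $pH>2$, $O(B^{-\alpha}\log^{1+\alpha}B)$ if $pH=2$, and $O(B^{-\alpha})$ if $pH<2$. All three rates are worst-case optimal among causal policies, and stability can be impossible when $\alpha\le1$. For i.i.d. states the tradeoff becomes $[\mu,1/\sqrt\mu]$.

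***Index Terms*—** Network resource allocation, cost-delay tradeoff, long-range dependence, statistical learning, lower bounds.

## 1. INTRODUCTION

Queue-based resource allocation pays for low cost with long delay, because backlogs must grow until they represent the Lagrange multipliers. Supplying or learning the multipliers separately reduces this delay [4, 5]. Along this line, Chen, Mokhtari, Wang, Ribeiro and Giannakis obtained excess cost $O(\mu)$ with backlog $O(\log^2(\mu)/\sqrt\mu)$ for i.i.d. states [1, Theorem 3]; see also [2, 3]. The square-root lower bound goes back to Berry and Gallager [6], and Neely came within one logarithm of it for wireless downlinks [7]. Feedback that steepens near the boundary avoids the logarithm in scalar Markov models with known statistics, namely Brownian pursuit [8] and an arrival-controlled queue [9].

Much less is known when the states have long memory. The tradeoff $[\mu,1/\mu]$ holds for finite Markov chains [10], and arbitrary sample paths can be compared with a finite-lookahead benchmark [11]. For fractional Brownian input, self-similar scaling has been used to study single queues [12, 13] and least-energy approximation [14]. The exponent $2(1-H)/H$ below is the one that this scaling suggests. To our knowledge, however, the optimal tradeoff of a network with unknown, strongly dependent states has not been determined.

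For bounded, strongly convex networks whose dual has quadratic growth, the contributions are as follows: c1) the main theorem of [1] is extended from i.i.d. states to processes satisfying a partial-sum moment bound with $p(1-H)>1$, and its $\log^2$ factor is removed in the i.i.d. case; c2) a single scheme, whose only tuning parameter is the backlog scale, attains the resulting rates without knowing $(p,H)$; and c3) matching worst-case lower bounds are proved, revealing a phase transition at $pH=2$ with an exact power of the logarithm.

Adding a queue-dependent correction to a learned multiplier is the architecture of [1–4]. The new ingredients are the shape and tuning of this correction, and an analysis that runs backward along sample paths and needs no conditional drift. Deterministic fluctuation bounds were used for max-weight scheduling in [15].

## 2. NETWORK RESOURCE ALLOCATION

Consider $d$ queues and a fixed matrix $A$, such as the node-incidence matrix of the cloud network in [1]. In slot $t$ the controller observes an exogenous state $s_t=(\psi_t,c_t)$, selects $x_t\in\mathcal X$, and pays $\Psi_t(x_t):=\Psi(x_t;\psi_t)$. From a deterministic $q_0\ge0$, the queues evolve as

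$$q_{t+1}=[q_t+Ax_t+c_t]^+=q_t+Ax_t+c_t+\ell_t, \tag{1}$$

where $\ell_t\ge0$ is the unused service. A policy is *causal* if $x_t$ depends only on $s_0,\dots,s_t$ and independent randomization. Write

$$\operatorname{Av}[Z_t]:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E Z_t,\qquad \bar Q:=\operatorname{Av}[\|q_t\|],$$

with $\|\cdot\|$ the Euclidean norm. The benchmark $\Psi^*$ is the infimum of $\operatorname{Av}[\Psi_t(x_t)]$ over all policies, causal or not, with $\bar Q<\infty$.

The instantaneous Lagrangian is $\mathcal L_t(x,\lambda):=\Psi_t(x)+\lambda^\top(Ax+c_t)$. Denote its minimum over $\mathcal X$ by $D_t(\lambda)$ and its minimizer by $x_t(\lambda)$. Put $g_t(\lambda):=Ax_t(\lambda)+c_t$.

## 3. DATA-DRIVEN LADDER PRICING

Three assumptions are used.

**Assumption 1.** The set $\mathcal X$ is compact and convex. Each $\Psi_t$ is continuous and $\sigma$-strongly convex. On $\mathcal X$, $|\Psi_t(x)|\le M$ and $\|Ax+c_t\|\le G$, where $G\ge1$.

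**Assumption 2.** The limit $D(\lambda):=\lim_T T^{-1}\sum_{t<T}\mathbb E D_t(\lambda)$ exists on $\mathbb R^d$. For some $\lambda^*\ge0$ and $\epsilon>0$,

$$D(\lambda^*)-D(\lambda)\ge\epsilon\min\{\|\lambda-\lambda^*\|^2,\|\lambda-\lambda^*\|\},\qquad\forall\lambda\ge0. \tag{2}$$

By strong convexity, $g_t=\nabla D_t$ is $L$-Lipschitz with $L=\|A\|^2/\sigma$. Concavity, $L$-smoothness and the gradient bound $G$ pass to $D$. By concavity, (2) only asks for quadratic growth near $\lambda^*$. Define

$$S_{t,n}(\lambda):=\sum_{\tau=t}^{t+n-1}\big(g_\tau(\lambda)-\nabla D(\lambda)\big).$$

**Assumption 3.** For some $p>1$, $H\in(0,1)$ and $K<\infty$,

$$\mathbb E\|S_{t,n}(\lambda)\|^p\le(Kn^H)^p,\qquad\forall t\ge0,\ n\ge1,\ \lambda\ge0. \tag{3}$$

Throughout, $\alpha:=p(1-H)$ and $\beta:=pH$.

These assumptions cover the setting of [1], with $\mathcal X$ compact and convex as in its experiments and in [2]. Strong concavity gives (2), and Hoeffding's inequality gives (3) with $H=1/2$ and every $p$. However, (3) requires neither stationarity nor mixing. Two further examples are:

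- Identically distributed, $p$-wise independent states with $p$ even satisfy (3) with $H=1/2$.
- Let $s_t$ be a function of $Z_t$, where $(Z_t)$ is stationary Gaussian with covariances $O(n^{2H-2})$ and $H>1/2$. Suppose $g_t(\lambda)$ is Lipschitz in $Z_t$, uniformly in $\lambda$. Then $S_{t,n}$ is an $O(\sqrt n)$-Lipschitz function of a Gaussian vector whose covariance has norm $O(n^{2H-1})$. Gaussian concentration gives (3) for every $p$.

To measure cost, define $\Delta:=\operatorname{Av}[\Psi_t(x_t)]-D(\lambda^*)$ and $h_t:=\mathcal L_t(x_t,\lambda^*)-D_t(\lambda^*)\ge0$. By (1),

$$\Psi_t(x_t)=D_t(\lambda^*)+h_t+\lambda^{*\top}\ell_t-\lambda^{*\top}(q_{t+1}-q_t).$$

Since queue increments are bounded, $\bar Q<\infty$ forces $\mathbb E\|q_T\|=o(T)$. Every such policy therefore satisfies

$$\Delta=\operatorname{Av}[h_t+\lambda^{*\top}\ell_t]\ge0. \tag{4}$$

In particular, $\Psi^*\ge D(\lambda^*)$.

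The proposed scheme replaces the linear queue feedback of [1] with a *ladder*. For integers $1\le j\le m$, let

$$w_{m,j}:=\frac1{j^2}+\frac1{(m+1-j)^2}+\frac1m. \tag{5}$$

Let $f_m:\mathbb R\to\mathbb R$ be odd, continuous and piecewise linear, defined on $[0,\infty)$ as follows. On the *core* $[0,1]$ it rises from $0$ to $2^{-m}$. Then, for $j=m,m-1,\dots,1$, it rises from $2^{-j}$ to $2^{1-j}$ over an interval of length $w_{m,j}$, called *rung $j$*. Afterwards it has slope one. As $\sum_jw_{m,j}<5$,

$$|f_m(z)-z|\le6\ \text{ for all }z,\qquad f_m(z)\le-1\ \text{ for }z\le-6. \tag{6}$$

The function $f_m$ is applied to vectors entrywise.

> **Algorithm 1** Ladder pricing with backlog scale $B$
>
> 1. **Initialize** $\lambda=0$. For $k=1,2,\dots$, run steps 2–4 on epoch $k$, which consists of the $k$ slots starting at $\tau_k=k(k-1)/2$.
> 2. **Tuning mode.** Set $a=1+\|\lambda\|$ and $V=(1+\sum_{t<\tau_k}e_t)/(1+\tau_k)$. Let $m$ be the least integer with $4^{-m}\le V/2$.
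> 3. **Adaptive mode.** In each slot $t$ of the epoch, allocate $x_t=x_t(\gamma_t)$, where
> $$\gamma_t=\big[\lambda+a\,f_m(q_t/B-7\cdot\mathbf 1)\big]^+,$$
> and record $e_t=\min\{1,\|\gamma_t-\lambda\|_\infty^2/a^2\}$.
> 4. **Learning mode.** At the end of the epoch, set $\lambda\leftarrow\big[\lambda+k^{-2}\sum_{t=\tau_k}^{\tau_{k+1}-1}g_t(\lambda)\big]^+$.

Write $\lambda_t,a_t,m_t$ for the values in force in slot $t$. Since $V\le1$, always $m_t\ge1$. The scheme stores $O(d)$ numbers and performs two Lagrangian minimizations per slot. Its root-mean-square tuning is in the spirit of adaptive gradient methods [16].

The learning mode is consistent despite the dependence.

**Theorem 1.** *Under Assumptions 1–3, $\lambda_t\to\lambda^*$ almost surely.*

This leads to the main result. Define

$$\mathcal R(B):=\begin{cases}B^{-2(1-H)/H},&pH>2,\\ B^{-\alpha}\log^{1+\alpha}B,&pH=2,\\ B^{-\alpha},&pH<2.\end{cases}$$

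**Theorem 2.** *Let Assumptions 1–3 hold with $\alpha>1$. Then $\Psi^*=D(\lambda^*)$, and for every $B\ge B_0$, Algorithm 1 satisfies*

$$\sup_t\mathbb E\|q_t\|\le CB,\qquad \operatorname{Av}[\Psi_t(x_t)]\le\Psi^*+C\,\mathcal R(B).$$

*The constants $C$ and $B_0$ depend only on $d,L,M,G,\epsilon,\lambda^*,K,p,H$ and $q_0$.*

Equivalently, excess cost $O(\mu)$ is attained with the following backlogs.

| State process | Order of backlog |
|---|---|
| i.i.d., or identically distributed and 6-wise independent | $1/\sqrt\mu$ |
| $pH>2$, $\alpha>1$ | $\mu^{-H/(2-2H)}$ |
| $pH=2$, $\alpha>1$ | $\mu^{-1/\alpha}\log^{1+1/\alpha}(1/\mu)$ |
| $pH<2$, $\alpha>1$ | $\mu^{-1/\alpha}$ |

The proof also explains the choice (5). Rung $j$ contributes at most order $2^{(\beta-2)j}(Bw_{m,j})^{-\alpha}$ to the cost. The inner rungs dominate when $\beta>2$, the outer ones when $\beta<2$, and all matter when $\beta=2$. Each term of (5) serves one of these cases.

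## 4. FUNDAMENTAL LIMITS

The first rate is optimal for each process whose fluctuations really have order $n^H$, even against controllers that see the future. The argument extends the square-root law of [6].

**Theorem 3.** *Let Assumptions 1–3 hold with $p>2$. Suppose that for some $i$ with $\lambda_i^*>0$ and some $\delta_0>0$, we have $\mathbb E\,[S_{t,n}(\lambda^*)]_i^2\ge\delta_0n^{2H}$ for all $t$ and all $n\ge n_0$. Then there is $\delta>0$ such that, for all $B\ge1$, every policy with $\bar Q\le B$, causal or not, has $\Delta\ge\delta B^{-2(1-H)/H}$.*

For i.i.d. states, the hypothesis says that the net input $g_{t,i}(\lambda^*)$ of some positively priced queue is not deterministic.

In the worst case, all three rates are optimal and the condition $\alpha>1$ is necessary. Consider one queue with $A=-1$, $\mathcal X=[0,3/2]$ and $\Psi_t(x)=x^2$. Let the arrivals $c_t\in[0,2]$ be stationary with mean one. Then $D(\lambda)=\lambda-\lambda^2/4$ on $[0,3]$, so Assumptions 1–2 hold with fixed constants, $\lambda^*=2$ and $D(\lambda^*)=1$.

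**Theorem 4.** *For each $p>1$ and $H\in(0,1)$ there are $K,\delta>0$ with the following properties for this queue.*

*(a) If $\alpha>1$, then for every large $B$ there is an arrival process satisfying (3) under which every causal policy with $\bar Q\le B$ has $\Delta\ge\delta\mathcal R(B)$. The policy may know the law of the process.*

*(b) If $\alpha\le1$, there is an arrival process satisfying (3) under which every policy has $\bar Q=\infty$.*

## 5. CONCLUSIONS

For bounded, strongly convex networks with quadratic dual growth, the worst-case order of the cost-delay tradeoff under the moment bound (3) was determined. One learn-and-adapt scheme attains it whenever $p(1-H)>1$, and yields $[\mu,1/\sqrt\mu]$ for i.i.d. states. The cost guarantee is a long-run average, as in [1], and the constants obtained may be exponential in $d$. Finite-horizon cost bounds and better dependence on $d$ are left open.

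## APPENDIX

Below, $C$ and $\delta$ are positive constants that may change from line to line. They depend only on the parameters listed in Theorem 2 (and on $\delta_0,n_0$ for Theorem 3). Numbered constants are fixed.

### A. Proof of Theorem 1

Let $\lambda^{(k)}$ be the multiplier in epoch $k$. Then $\|\lambda^{(k)}-\lambda^*\|\le R_k:=\|\lambda^*\|+G(1+\log k)$. Let $\xi_k$ be the supremum of $\|S_{\tau_k,k}(\lambda)\|/k$ over $\lambda\ge0$ with $\|\lambda-\lambda^*\|\le R_k$. A net of mesh $k^{-\omega}$, with $\omega=(1-H)/(2d+1)$, gives

$$\mathbb E\xi_k\le2Lk^{-\omega}+(CR_kk^\omega)^dKk^{H-1}\le Ck^{-\omega}.$$

By concavity and nonexpansiveness of the projection,

$$\|\lambda^{(k+1)}-\lambda^*\|^2\le\|\lambda^{(k)}-\lambda^*\|^2-\frac2k\big(D(\lambda^*)-D(\lambda^{(k)})\big)+\frac{2R_k\xi_k}k+\frac{G^2}{k^2}.$$

The last two terms have summable expectations, so they are almost surely summable. As in standard stochastic approximation, $\|\lambda^{(k)}-\lambda^*\|$ then converges and $\sum_k(D(\lambda^*)-D(\lambda^{(k)}))/k<\infty$. By (2), the limit is zero. ∎

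### B. Proof of Theorem 2

Take $B\ge\max\{G,\|q_0\|\}$. We may assume $\beta>1$. Indeed, if $\beta\le1$, then $\|S_{t,n}\|\le2Gn$ gives $\mathbb E\|S_{t,n}\|^{\alpha+3/2}\le Cn^{3/2}$. This is (3) with the same $\alpha$ and with $\beta=3/2$, so $\mathcal R$ is unchanged.

The first lemma is a sample-path version of the multi-slot drift argument [11].

**Lemma 1.** *There is $C_1\ge1$ such that $\mathbb P(\|q_t\|>y)\le Cy^{-\alpha}$ for all $t$ and all $y\ge C_1B$.*

*Proof.* Put $\zeta=\epsilon/(2\sqrt d)$. By (2), $D(\lambda)+\zeta\mathbf 1^\top\lambda$ has a maximizer $\lambda^\circ$ on the orthant. There $\nabla D(\lambda^\circ)\le-\zeta\mathbf 1$, and in particular $\zeta\le G$.

Optimality of $x_\tau$ gives $\gamma_\tau^\top g_\tau(\gamma_\tau)\le\gamma_\tau^\top g_\tau(\lambda^\circ)+2M$. By (6), $\|B\gamma_\tau/a_\tau-q_\tau\|_\infty\le14B$, whatever $\lambda_\tau$ and $m_\tau$ are. Hence

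$$\|q_{\tau+1}\|^2\le\|q_\tau\|^2+2q_\tau^\top g_\tau(\lambda^\circ)+CB.$$

Suppose $\|q_t\|>y$, and let $n=\lfloor\zeta y/(8G^2)\rfloor$. For large $C_1$ we have $t\ge(y-B)/G\ge n\ge\delta y$. Sum the last inequality over $[t-n,t)$, using $\|q_\tau-q_t\|\le Gn$. If $\|S_{t-n,n}(\lambda^\circ)\|\le\zeta n/2$, the result is

$$\|q_{t-n}\|^2\ge\|q_t\|^2+n\big(\zeta\|q_t\|-2G^2n-CB\big)>y^2+\frac{n\zeta y}2\ge(1+\delta)^2y^2.$$

By (3) and Markov's inequality, $\pi(y):=\max_{t\le T}\mathbb P(\|q_t\|>y)$ therefore obeys $\pi(y)\le Cy^{-\alpha}+\pi((1+\delta)y)$. For fixed $T$, $\pi$ vanishes at large arguments, and iteration proves the claim. ∎

Since $\alpha>1$, integrating this tail proves $\sup_t\mathbb E\|q_t\|\le CB$. It remains to bound the cost.

Put $a^*=1+\|\lambda^*\|$ and $\nu=\lambda^*/a^*$. Let $\nu_0$ be the smallest positive entry of $\nu$, or $1$ if there is none. For a given $m$, define

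$$u_i(q_i):=\max\{f_m(q_i/B-7),-\nu_i\},\qquad \rho(q):=\|u(q)\|_\infty,\qquad \Phi(q):=\sum_i\int_{7B}^{q_i}u_i(z)\,dz.$$

The function $\Phi$ is convex, has nonnegative summands, and has gradient $u$. Write $u_t$ and $\rho_t$ for the values at $q=q_t$, $m=m_t$.

Observe that $(\gamma_t-\lambda_t)/a_t$ is given by the formula for $u_t$ with $\lambda_t/a_t$ in place of $\nu$. Also, $\|\lambda_t/a_t-\nu\|\le2\|\lambda_t-\lambda^*\|/a_t$. Consequently,

$$\Big\|\frac{\gamma_t-\lambda_t}{a_t}-u_t\Big\|\le\frac{2\|\lambda_t-\lambda^*\|}{a_t},\qquad \|\gamma_t-\lambda^*-a^*u_t\|\le(3+\|u_t\|)\|\lambda_t-\lambda^*\|. \tag{7}$$

For the next two lemmas, fix $1\le j\le m$ and put $W_k:=Bw_{m,k}$. From (5),

$$W_l\le(1+|l-k|)^2W_k,\qquad B\max\{k^{-2},(m+1-k)^{-2}\}\le W_k\le3B. \tag{8}$$

Let

$$\mathcal Q:=\{q\ge0:\ \|q\|\le2C_1B,\ \Phi(q)\ge2^{-j}W_j/8\}.$$

The *level* of $q\in\mathcal Q$ is the least $k\in\{1,\dots,j\}$ with $\rho(q)>2^{-k}$, or $j$ if there is none.

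**Lemma 2.** *(a) If $q\ge0$, $\|q\|\le2C_1B$ and $\rho(q)>2^{-j}$, then $q\in\mathcal Q$.*

*(b) If $q\in\mathcal Q$ has level $k$, then $\delta2^{-k}\le\rho(q)\le C2^{-k}$ and $\Phi(q)\le C2^{-k}W_k$.*

*(c) For such $q$, each $u_i$ has slope at most $C2^{-k}/W_k$ on the set where $|u_i|\le2\rho(q)$.*

*Proof.* (a) For some $i$, the integral covers, without clipping, all of rung $j+1$ if $j<m$, or all of the core if $j=m$. These contribute at least $2^{-j-1}W_{j+1}$ and $2^{-m-1}B$, respectively. Now use (8).

(b) Write $\rho=\rho(q)$. If $k\ge2$, then $\rho\le2^{1-k}$. If $k=1$, then $\rho\le C$ by (6). We claim that

$$\Phi(q)\le C\sqrt{\rho\,2^{-k}}\,W_k. \tag{9}$$

If $\rho\ge\nu_0$, then $k\le C$, $W_k\ge\delta B$ and $\Phi(q)\le CB$, so (9) holds.

If $\rho<\nu_0$, every clipped coordinate has $\nu_i=0$ and contributes nothing. The other integrals meet only the core and rungs $l\ge k$. On the part of rung $l$ that they cover, $|u_i|\le\min\{\rho,2^{1-l}\}\le\sqrt{\rho\,2^{1-l}}$. Thus

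$$\Phi(q)\le d\sqrt\rho\,\Big(2^{-m/2}B+\sum_{l\ge k}2^{(1-l)/2}W_l\Big),$$

and (8) gives (9).

The upper bound on $\Phi$ follows. The lower bound on $\rho$ holds by definition if $k<j$. For $k=j$, it follows from (9) and $q\in\mathcal Q$.

(c) All slopes are at most $C/B$, which settles $k=1$. For $k\ge2$, only clipped parts, the core and rungs $l\ge k-1$ are involved. Their slopes are $0$, $2^{-m}/B$ and $2^{-l}/W_l$, and (8) applies. ∎

Choose $C_2$ so that $a^*\|u(q)\|\le C_22^{-k}$ at level $k$. For a constant $\eta\in(0,1)$, let $\mathcal N_k$ be an $\eta2^{-k}$-net of $\{\lambda\ge0:\|\lambda-\lambda^*\|\le C_22^{-k}\}$ with at most $(C/\eta)^d$ points. It does not depend on $m$ or $j$.

Call an interval $[\tau,\tau+n)$ a *$(k,y)$-burst* if $n\le\lceil2^ky\rceil$ and $\|S_{\tau,n}(\lambda)\|>\eta y$ for some $\lambda\in\mathcal N_k$. The next lemma is deterministic. It says that, without a burst, the potential was recently higher.

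**Lemma 3.** *There are constants $\eta,\delta_1>0$ and $y_0\ge1$ with the following property. Let $q_t\in\mathcal Q$ have level $k$, let $y_0\le y\le W_k$, and let $n=\lceil2^ky\rceil\le t$. Suppose that $[t-n,t)$ contains no $(k,y)$-burst, and that $m_\tau=m$ and $\|\lambda_\tau-\lambda^*\|\le\eta2^{-j}$ throughout it. Then, for some $r\in[t-n,t)$,*

$$\Phi(q_r)\ge\Phi(q_t)+\delta_12^{-k}y.$$

*Proof.* Write $u=u(q_t)$ and $\rho=\rho(q_t)$. By Lemma 2, $\rho$ is of order $2^{-k}$. We will choose $0<\eta\le\kappa<1$. Within this proof, $C$ and $\delta$ do not depend on $\eta$ or $\kappa$.

Let $r$ be the last slot of $[t-n,t)$ with $\|u(q_r)-u\|_\infty>\kappa\rho$, or $r=t-n$ if there is none. Obtain $v$ from $u$ by setting the entries in $(0,\kappa\rho]$ to zero. Then $\|v\|_\infty=\rho$ and $\hat\gamma:=\lambda^*+a^*v\ge0$. Concavity and (2) give

$$v^\top\nabla D(\hat\gamma)\le\frac{D(\hat\gamma)-D(\lambda^*)}{a^*}\le-\delta\rho^2. \tag{10}$$

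By (7), $\|\gamma_\tau-\hat\gamma\|\le C\kappa\rho$ for $r<\tau<t$. Compare these prices with the point of $\mathcal N_k$ nearest to $\hat\gamma$, and bound the contribution of slot $r$ by $2G$. Since there is no burst, every $r'\in[r,t]$ satisfies

$$\Big\|\sum_{\tau=r'}^{t-1}\big(g_\tau(\gamma_\tau)-\nabla D(\hat\gamma)\big)\Big\|\le E:=C\kappa\rho(t-r)+\eta y+2G. \tag{11}$$

If $v_i>0$, then $u_i(q_{\tau,i})>0$, and so $q_{\tau,i}>0$, for all $r<\tau\le t$. Queue $i$ then has no unused service in $[r,t)$. Hence $v^\top\ell_\tau\le0$ on that interval, and (10)–(11) yield

$$v^\top(q_t-q_r)\le-\delta\rho^2(t-r)+C\rho E.$$

For the entries that were set to zero, we use $\nabla D(\lambda^*)\le0$, which gives $\nabla D(\hat\gamma)\le C\rho\mathbf 1$. Unrolling (1),

$$q_{t,i}-q_{r,i}\le\max_{r\le r'\le t}\sum_{\tau=r'}^{t-1}g_{\tau,i}(\gamma_\tau)\le C\rho(t-r)+E.$$

As $0\le u-v\le\kappa\rho\mathbf 1$, the last two displays combine to

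$$u^\top(q_t-q_r)\le-(\delta-C\kappa)\rho^2(t-r)+C\rho(\eta y+G).$$

Fix $\kappa$ so that $C\kappa\le\delta/2$, and let $\Gamma:=\Phi(q_r)-\Phi(q_t)-u^\top(q_r-q_t)\ge0$. Then

$$\Phi(q_r)-\Phi(q_t)\ge\Gamma+\delta\rho^2(t-r)-C\rho(\eta y+G).$$

If $r=t-n$, then $\rho^2(t-r)\ge\delta\rho y$. Otherwise, some monotone function $u_i$ changes by more than $\kappa\rho$ between $q_{t,i}$ and $q_{r,i}$. Integrating this change under the slope bound of Lemma 2(c) gives

$$\Gamma\ge\frac{(\kappa\rho)^2}{2C2^{-k}/W_k}\ge\delta\kappa^2\rho y.$$

In both cases $\Phi(q_r)-\Phi(q_t)\ge\rho(\delta\kappa^2y-C\eta y-CG)$. Take $\eta$ small and $y_0$ large. ∎

From now on, let

$$\bar m:=\Big\lceil\frac{\alpha\log_2B}{\max\{\beta,2\}}\Big\rceil.$$

**Lemma 4.** *For all large $B$ and all $1\le j\le\bar m$,*

$$\operatorname{Av}\big[\mathbb 1\{j\le m_t\le\bar m,\ \rho_t>2^{-j}\}\big]\le C\,2^{\beta j}(Bw_{\bar m,j})^{-\alpha}.$$

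*Proof.* Let $b$ range over the powers of two in $[Bw_{\bar m,j}/2,\,3B]$. Put $y_k=b/(1+j-k)^2$ for $1\le k\le j$. For large $B$, $y_k\ge B/(2\bar m^3)\ge y_0$. Put $N=C_32^jb$, with the integer $C_3$ fixed below. Define two events:

- $\mathcal F_t(b)$: we have $t\ge N$, and either $\|q_\tau\|>2C_1B$ for some $\tau\in[t-N,t]$, or $[t-N,t)$ contains a $(k,y_k)$-burst for some $k\le j$.
- $\mathcal G_t(b)$: the interval $[t-N,t]$ is not inside one epoch, or $\|\lambda_t-\lambda^*\|>\eta2^{-j}$.

We first show that the event in the lemma implies $\mathcal F_t(b)\cup\mathcal G_t(b)$ for some $b$. Set $m=m_t$ and choose $b$ with $b\le W_j<2b$. It lies in the stated range because $w_{m,j}\ge w_{\bar m,j}$. By (8),

$$y_k\le W_k\le2b(1+j-k)^2.$$

Suppose neither event occurs. Then $q_t\in\mathcal Q$ by Lemma 2(a). Apply Lemma 3 repeatedly, going backward in time, with $y=y_k$ whenever the current level is $k$. The potential increases, so the points visited stay in $\mathcal Q$ as long as their times stay in $[t-N,t]$.

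By Lemma 2(b), at most $CW_k/y_k$ steps can start at level $k$. Each lasts at most $2^{k+1}y_k$ slots. The total duration is thus at most

$$C\sum_{k\le j}2^kW_k\le C_42^jb.$$

Take $C_3\ge C_4+2$. Then the window for the next step always fits in $[t-N,t]$, so the procedure never stops. This is impossible, as each step moves back at least one slot.

It remains to bound the two events. Growing epoch lengths and Theorem 1 give $\operatorname{Av}[\mathbb 1_{\mathcal G_t(b)}]=0$.

For large queues, apply Lemma 1 on a time grid of spacing $\lfloor B/G\rfloor$. The resulting probability is at most $C2^jB^{-\alpha}\le C2^{\beta j}b^{-\alpha}$.

For bursts, we use the classical dyadic maximal inequality (cf. [17]). Every prefix of a block of length $2^l$ is a union of dyadic blocks of distinct lengths. Since $pH>1$,

$$\Big(\mathbb E\max_{n\le2^l}\|S_{\tau,n}(\lambda)\|^p\Big)^{1/p}\le\sum_{i=0}^l2^{(l-i)/p}K2^{iH}\le C2^{lH}.$$

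Every $(k,y_k)$-burst in $[t-N,t)$ lies in one of $CN/(2^ky_k)$ fixed blocks of length $2\lceil2^ky_k\rceil$. It forces a prefix sum of that block to exceed $\eta y_k/2$ in norm. Markov's inequality and a union bound over blocks, net points and levels bound the probability by

$$C\sum_{k\le j}\frac{2^jb}{2^ky_k}\,2^{\beta k}y_k^{-\alpha}
=C2^{\beta j}b^{-\alpha}\sum_{k\le j}\frac{(1+j-k)^{2+2\alpha}}{2^{(\beta-1)(j-k)}}
\le C2^{\beta j}b^{-\alpha}.$$

Summing over the powers of two $b$ proves the lemma. ∎

*Completion of the proof.* Let $\mathcal V:=\operatorname{Av}[e_t]\le1$. By (7) and Theorem 1,

$$\mathbb E\big|e_t-\min\{1,\rho_t^2\}\big|\to0. \tag{12}$$

The quantity $h_t$ is bounded, and optimality of $x_t$ at the price $\gamma_t$ gives

$$h_t\le(\gamma_t-\lambda^*)^\top\big(g_t(\lambda^*)-g_t(\gamma_t)\big)\le L\|\gamma_t-\lambda^*\|^2.$$

If $\lambda_i^*\ell_{t,i}>0$, then $q_{t,i}<G\le B$. By (6), $u_{t,i}=-\nu_i$, so $\rho_t\ge\nu_0$. Hence $\lambda^{*\top}\ell_t\le C\min\{1,\rho_t^2\}$. Together with (4), (7), (12) and Theorem 1, these bounds show that $\Delta\le C\mathcal V$.

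To bound $\mathcal V$, split the slots according to $m_t$. An epoch with $m>\bar m$ starts with $V<2\cdot4^{-\bar m}$. Considering the last such epoch that starts before $T$ gives, on every sample path,

$$\sum_{t<T}e_t\mathbb 1\{m_t>\bar m\}\le2\cdot4^{-\bar m}T+O(\sqrt T).$$

When $m_t\le\bar m$,

$$\min\{1,\rho_t^2\}\le4^{-m_t}+\sum_{j=1}^{\bar m}4^{1-j}\,\mathbb 1\{j\le m_t\le\bar m,\ \rho_t>2^{-j}\}.$$

The tuning rule ensures $\operatorname{Av}[4^{-m_t}]\le\mathcal V/2$. By (12) and Lemma 4,

$$\frac{\mathcal V}2\le2\cdot4^{-\bar m}+CB^{-\alpha}\sum_{j=1}^{\bar m}2^{(\beta-2)j}w_{\bar m,j}^{-\alpha}. \tag{13}$$

There are three cases.

- If $\beta>2$, use $w_{\bar m,j}\ge(\bar m+1-j)^{-2}$. The sum is at most $C2^{(\beta-2)\bar m}$, so the right side of (13) is $O(B^{-2\alpha/\beta})=O(B^{-2(1-H)/H})$.
- If $\beta=2$, use $w_{\bar m,j}\ge1/\bar m$. The sum is at most $\bar m^{1+\alpha}$, and $4^{-\bar m}\le B^{-\alpha}$.
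- If $\beta<2$, use $w_{\bar m,j}\ge j^{-2}$. The sum is bounded, and again $4^{-\bar m}\le B^{-\alpha}$.

Thus $\Delta\le C\mathcal R(B)$. Letting $B\to\infty$ and using (4) gives $\Psi^*=D(\lambda^*)$. ∎

### C. Proof of Theorem 3

Interpolating the $L^2$ norm between $L^1$ and $L^p$ gives $\mathbb E|[S_{t,n}(\lambda^*)]_i|\ge\delta n^H$ for $n\ge n_0$. Since $\lambda_i^*>0$, we have $\nabla_iD(\lambda^*)=0$.

Strong convexity gives $h_t\ge\frac\sigma2\|x_t-x_t(\lambda^*)\|^2$, so $\|Ax_t+c_t-g_t(\lambda^*)\|\le\sqrt{2Lh_t}$. By (1),

$$|[S_{t,n}(\lambda^*)]_i|\le q_{t,i}+q_{t+n,i}+\sum_{\tau=t}^{t+n-1}\big(\ell_{\tau,i}+\sqrt{2Lh_\tau}\big).$$

Averaging over $t$, with (4) and Jensen's inequality, yields

$$\delta n^H\le2B+n\big(\Delta/\lambda_i^*+\sqrt{2L\Delta}\big).$$

Take $n=\lceil CB^{1/H}\rceil\ge n_0$ such that $\delta n^H\ge3B$. Then $\Delta/\lambda_i^*+\sqrt{2L\Delta}\ge B/n$. As $B^{1-1/H}\le1$, this implies $\Delta\ge\delta B^{2-2/H}$. ∎

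### D. Proof of Theorem 4

For this queue, $S_{t,n}=\sum_{\tau=t}^{t+n-1}(c_\tau-1)$ for every $\lambda$.

**(a)** The construction is a drop in arrivals that accelerates for a random number of stages.

Fix integers $m\ge1$ and $N\ge b\ge1$ with $mb\ge8B$, and fix $\theta\in(0,1]$. Divide time into frames, each with two halves. Each half consists of stages $k=0,\dots,m$ of lengths $N_k=2^{m-k}N$. The frame length $F$ satisfies $2N_0\le F\le4N_0$.

Each frame independently draws $J\in\{0,\dots,m\}$ with $\mathbb P(J\ge k)=\theta2^{-k}$ for $1\le k\le m$. In stages $1\le k\le J$, arrivals are $1-b/N_k$ in the first half and $1+b/N_k$ in the second. All other arrivals equal $1$. An independent uniform shift of the frame boundaries makes the process stationary with mean one. We reveal this shift to the controller.

*Cost.* Let $\hat x_t=\min\{x_t,q_t+c_t\}$ be the work actually served. Then $\sum_{t<T}\mathbb E(\hat x_t-1)=q_0-\mathbb Eq_T=o(T)$. Since $x_t^2\ge\hat x_t^2$, it follows that $\Delta\ge\operatorname{Av}[(\hat x_t-1)^2]$.

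Consider the first half of the $i$th complete frame. Let $U_i$ be the average queue length during stage $0$, and let $Z_k$ be the sum of $|1-\hat x_t|$ over stage $k$. On $\{J=m\}$, arrivals fall short by $mb$ in total. The queue stays nonnegative, so

$$U_i+\sum_{k=0}^mZ_k\ge mb\qquad\text{on }\{J=m\}.$$

Given $J\ge k$, the history through stage $k$ is independent of $J$. Causality therefore gives

$$\mathbb E[Z_k\mid J=m]=\mathbb E[Z_k\mid J\ge k]=:z_k,\qquad \mathbb E[U_i\mid J=m]=\mathbb EU_i.$$

Also, $\mathbb P(J\ge k)/N_k\ge\theta/N_0$ for all $0\le k\le m$. By Cauchy–Schwarz, the expected sum of $(\hat x_t-1)^2$ over the frame is at least

$$\sum_{k=0}^m\frac{\mathbb P(J\ge k)\,z_k^2}{N_k}\ge\frac{\theta\,\big([mb-\mathbb EU_i]^+\big)^2}{N_0(m+1)}.$$

Stage $0$ occupies at least a quarter of a frame. The long-run average of $\mathbb EU_i$ is thus at most $4B\le mb/2$. Averaging over frames with Jensen's inequality, and dividing by $F$, gives

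$$\Delta\ge\frac{\theta\,m\,b^2}{32N_0^2}. \tag{14}$$

*Moments.* Write $S_{t,n}=\sum_{k=1}^mS^{(k)}$, where $S^{(k)}$ collects the stages of index $k$. Their cumulative deviation from the mean stays in an interval of length $b$, so

$$|S^{(k)}|\le b\min\{1,n/N_k\}. \tag{15}$$

Complete frames contribute zero. Hence $S^{(k)}\ne0$ requires that the window meets a stage of index $k$, and that one of its two end frames has $J\ge k$. Conditioning on the shift,

$$\mathbb P(S^{(k)}\ne0)\le2\theta\,\frac{N_k}{N_0}\min\Big\{1,\frac{n+N_k}{N_0}\Big\}. \tag{16}$$

*Case $\beta>2$.* Take $m=\theta=1$, $b=\lceil8B\rceil$ and $N=\lceil b^{1/H}\rceil$. By (15), $|S_{t,n}|\le b(n/N)^H\le n^H$. By (14), $\Delta\ge\delta B^{2-2/H}$.

*Case $\beta<2$.* Take $m=1$, $N=b=\lceil8B\rceil$ and $\theta=b^{-\alpha}$. Then $\mathbb E|S_{t,n}|^p\le b^{-\alpha}\min\{b,n\}^p\le n^\beta$. By (14), $\Delta\ge\delta B^{-\alpha}$.

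*Case $\beta=2$.* Take $\theta=1$, $N=b=\lceil CB/\log B\rceil$ and $m=\lceil\frac\alpha2\log_2b\rceil$, with $C$ large enough that $mb\ge8B$. Here $p=\alpha+2$, so $b^p\le4^mb^2=N_0^2$. By (15)–(16),

$$\mathbb E|S^{(k)}|^p\le4n^2\min\{N_k/n,\ (n/N_k)^{p-2}\}.$$

The $N_k$ form a geometric sequence and $p>2$, so Minkowski's inequality gives $\mathbb E|S_{t,n}|^p\le Cn^2$. By (14),

$$\Delta\ge m4^{-m}/32\ge\delta\,m\,b^{-\alpha}\ge\delta B^{-\alpha}\log^{1+\alpha}B.$$

**(b)** Draw $J\ge1$ once, with $\mathbb P(J=j)=2^{-j}$. Let the arrivals alternate between $2^J$ slots of value $2$ and $2^J$ slots of value $0$, with a uniform shift. Since $\alpha\le1$,

$$\mathbb E|S_{t,n}|^p\le\sum_j2^{-j}\min\{n,2^j\}^p\le Cn^{p-1}\le Cn^\beta.$$

Under any policy, the queue grows by at least $1/2$ in each slot with $c_t=2$. Given $J=j$, it is therefore at least $2^j/4$ during a quarter of each period. Fatou's lemma gives $\bar Q\ge\sum_j2^{-j}\,2^j/16=\infty$. ∎

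## 6. REFERENCES

[1] T. Chen, A. Mokhtari, X. Wang, A. Ribeiro, and G. B. Giannakis, "A data-driven approach to stochastic network optimization," in *Proc. IEEE GlobalSIP*, 2016.

[2] T. Chen, A. Mokhtari, X. Wang, A. Ribeiro, and G. B. Giannakis, "Stochastic averaging for constrained optimization with application to online resource allocation," arXiv:1610.02143.

[3] T. Chen, Q. Ling, and G. B. Giannakis, "Learn-and-adapt stochastic dual gradients for network resource allocation," arXiv:1703.01673.

[4] L. Huang, X. Liu, and X. Hao, "The power of online learning in stochastic network optimization," arXiv:1404.1592.

[5] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795.

[6] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[7] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

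[8] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651.

[9] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351.

[10] L. Huang and M. J. Neely, "Max-weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics," arXiv:1008.0200.

[11] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960.

[12] I. Norros, "A storage model with self-similar input," *Queueing Systems*, vol. 16, 1994.

[13] A. P. Ghosh, A. Roitershtein, and A. Weerasinghe, "Optimal control of a stochastic processing system driven by a fractional Brownian motion input," *Adv. Appl. Probab.*, vol. 42, pp. 183–209, 2010.

[14] Z. Kabluchko and M. Lifshits, "Least energy approximation for processes with stationary increments," arXiv:1506.08369.

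[15] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Fluctuation bounds for the max-weight policy, with applications to state space collapse," arXiv:1810.09180.

[16] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[17] F. Móricz, "Moment inequalities and the strong laws of large numbers," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 35, 1976.
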